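# Bandit Convex Optimization with Few and Unreliable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit convex optimization in which the algorithm may, in $k$ of the $T$ time steps, ask for the value of the upcoming loss at one point before it plays. Up to $B$ of the responses are false, and the algorithm is not told which. For bounded convex losses chosen by an oblivious adversary on any convex body in $\mathbb{R}^d$, we show that the minimax expected regret is
$$\min\Big\{\sqrt T,\ (T/k)^2+(T/k)\sqrt B\Big\},$$
up to factors polynomial in $d$ and $\log T$. In particular, with one query per step, the horizon in the usual square-root bound is replaced by the number of false responses. The algorithm does not need to know $B$, but its running time is exponential in $d$. The lower bound uses only affine losses, and it holds even if the algorithm learns after each play whether the response was correct.

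## 1. Introduction

In bandit convex optimization (BCO), an algorithm repeatedly plays a point of a convex body and observes only the value of an unknown convex loss at that point. Its *regret* is its total loss minus that of the best fixed point. In a fixed dimension $d$, the optimal regret over $T$ steps is $\sqrt T$ up to logarithmic factors (Bubeck & Eldan, 2016; Bubeck et al., 2017).

Outside advice can reduce regret. For linear losses on the Euclidean ball with full information, hints that are correlated with the cost vector give logarithmic regret, and this guarantee tolerates bad hints (Dekel et al., 2017; Bhaskara et al., 2020). Bhaskara et al. (2023a) showed that such hints fail under bandit feedback, while *queries* succeed. By asking for the loss of one point before every play, their algorithm has regret $O(d^{3/2}\log T)$ for linear losses on the ball.

When $B$ responses are bad, their bound grows linearly in $B$. They obtain $\tilde O(d^{3/2}+d^{5/4}\sqrt B)$ if the algorithm also receives *response feedback*, a bit after each play that says whether the response was good. They ask whether this feedback can be removed.

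This leaves three questions about the value of a query. Does it depend on linearity and on the shape of the ball? Must someone certify the responses? How many queries are needed?

We answer the three questions together, up to factors polynomial in $d$ and $\log T$. Consider any oblivious sequence of convex losses with values in $[0,1]$, on any convex body. We give an algorithm that makes at most $k$ queries, receives no response feedback, does not know $B$, and has expected regret
$$\tilde O\Big(\min\Big\{d^{5.5}\sqrt T,\ \ d^{11}(T/k)^2+d^{5.5}(T/k)\sqrt B\Big\}\Big)$$
(Section 5). No smoothness or Lipschitz condition is needed, and $B$ can be replaced by the total squared error of the responses. Taking $k=T$ and linear losses answers the question of Bhaskara et al. (2023a), with larger powers of $d$ and $\log T$ than in their bounds. The algorithm keeps weights on a net, so it takes time exponential in $d$.

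We also show that this dependence on $T$, $k$ and $B$ is optimal up to logarithmic factors, even with response feedback (Section 3). Thus $T^{3/4}$ correct responses do not improve on $\sqrt T$, and neither do $k$ responses of which $k^2/T$ are bad.

The main difficulty in the upper bound is that a response can be checked only by playing the queried point. The oracle can therefore overstate the loss of a point that the algorithm rarely plays. For contextual bandits, the same difficulty makes regret of order the square root of the prediction error impossible (Wei et al., 2020).

We get around it using convexity. We split any distribution over candidate points into logarithmically many groups without outliers, and build a bounded loss estimator inside each group (Section 4). Candidates that lie far from every frequently played group have their weights doubled and, in exchange, their learning rates lowered. A determinant argument shows that only $\mathrm{poly}(d,\log T)$ such corrections occur in the whole game.

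### 1.1. Related work

Bhaskara et al. (2023b) obtained horizon-free regret from comparison queries under full information, and a $\sqrt B$ bound when some comparisons are wrong. We borrow their device of following advice with probability proportional to the learning rate. Guan (2026) proved horizon-free bounds for finitely many adversarial arms when the learner earns the better of two probed rewards. In both works the gain from probing pays for the instability of the learner, as it does here.

Limited budgets of advice were studied by Bhaskara et al. (2021) for hints, by Di Gregorio et al. (2026) for noisy probes in online convex optimization, and by Russo et al. (2024) and Bacchiocchi et al. (2026) for queries that reveal the best action. The term $(T/k)^2$ appears in Russo et al. (2024) for experts with feedback only in queried steps. Our lower bound shares their idea of making informative steps rare.

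Bounds in terms of the error of a loss predictor are known for linear and multi-armed bandits (Rakhlin & Sridharan, 2013; Wei & Luo, 2018). Our theorem gives such a bound for general convex losses (Corollary 5.2). Predictions of gradients alone cannot beat $\sqrt T$ under one-point feedback (Wang et al., 2026). Without queries, the dimension dependence in BCO has been reduced to $d^{2.5}$ (Lattimore, 2020) and then $d^{1.5}$ (Bakhtiari et al., 2026). We have not optimized our exponents.

Several of our tools are known. Lemma 4.1 is a version of the Gaussian kernel of Bubeck et al. (2017), in the optimistic form of Lattimore & György (2023). The inner loop of Algorithm 1 is outlier removal in the style of Dunagan & Vempala (2004). We also use multi-scale exponential weights (Bubeck et al., 2019), weight doubling (Clarkson, 1995), the pigeonhole argument for eluder dimension (Russo & Van Roy, 2013), doubly robust estimation as in Wei et al. (2020), and the tuning of de Rooij et al. (2014).

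## 2. Formulation

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $T\ge2$. Before the game, the adversary fixes convex functions $f_1,\dots,f_T:\mathcal K\to[0,1]$. The algorithm knows $\mathcal K$, $T$ and a budget $k\in[T]$. Step $t$ has two parts.

(i) **Query.** If fewer than $k$ queries have been made, the algorithm may query one point $s_t\in\mathcal K$. An oracle returns $q_t\in[0,1]$. The response is *good* if $q_t=f_t(s_t)$ and *bad* otherwise.

(ii) **Play.** The algorithm plays $x_t\in\mathcal K$, and it incurs and observes $f_t(x_t)$.

The oracle knows the losses, the algorithm, the entire past and $s_t$. It does not see the private randomness of the current step. We can therefore write $q_t=m_t(s_t)$, where $m_t:\mathcal K\to[0,1]$ is an arbitrary measurable function chosen at the start of step $t$.

The regret and the response error are
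$$\mathcal R=\mathbb E\sum_{t=1}^T f_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x),\qquad \mathcal E=\mathbb E\sum_{t\text{ queried}}\big(q_t-f_t(s_t)\big)^2 .$$
If at most $B$ responses are bad, then $\mathcal E\le B$. Linear losses on the ball fit this model after rescaling to $[0,1]$ and clipping the responses.

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_H^2=x^\top Hx$. For a distribution $\nu$, we let $\nu[f]$ denote the expectation of $f$. The notation $\tilde O$ hides factors polylogarithmic in $d$ and $T$.

## 3. Limitations of Queries

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $\mathcal K$, $k\in[T]$, integer $B\ge0$ and algorithm, there are affine losses $f_t:\mathcal K\to[0,1]$ and an oracle that never gives more than $B$ bad responses, such that*
$$\mathcal R\ge c\min\big\{\sqrt T,\ (T/k)^2+(T/k)\sqrt B\big\}.$$
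*This holds even if the algorithm knows $B$ and is told after each play whether the response was good.*

In the construction, most losses are random constants. A query in such a step is wasted, and the constants hide the remaining steps from bandit feedback. The oracle spends its bad responses on making the remaining steps look constant as well.

*Proof.* Let $\phi$ be an affine map from $\mathcal K$ onto $[-1,1]$, and fix $\pi,\epsilon\in(0,1/2]$. Draw a uniform sign $\sigma$. Given $\sigma$, draw the following independently for each $t$:

- a bit $I_t$ with mean $\pi$ and a sign $\xi_t$ with mean $\sigma\epsilon$;
- uniform variables $W_t\in[0,1]$ and $W'_t\in[1/4,3/4]$.

Call step $t$ *active* if $I_t=1$. Set $f_t(x)=W'_t+\xi_t\phi(x)/4$ in active steps and $f_t\equiv W_t$ otherwise. The oracle answers $W_t$ until it has been queried in $B$ active steps, and is truthful afterwards. It suffices to bound the regret averaged over this construction.

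**Information about $\sigma$.** After the play in each queried step, reveal $(I_t,I_t\xi_t,W_t,W_t')$ to the algorithm. This determines the response feedback. We bound the KL-divergence between the laws of the history under the two values of $\sigma$.

A queried step contributes $\pi\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\pi\epsilon^2$. In any other step, the two densities of $f_t(x_t)$ on $[0,1]$ are at least $1/2$ and differ by at most $2\pi\epsilon$. Such a step contributes at most the $\chi^2$-divergence, which is at most $8\pi^2\epsilon^2$. Hence, if
$$k\pi\epsilon^2\le\frac1{12}\qquad\text{and}\qquad\pi\epsilon\le\frac1{6\sqrt T},\tag{1}$$
the total divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

**Regret.** Choose $x^\sigma$ with $\phi(x^\sigma)=-\sigma$. Let $x_t'$ be the point that the algorithm would play in step $t$ if the response, when there is one, were $W_t$. Given $\sigma$, this point is independent of $(I_t,\xi_t)$. Therefore
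$$\mathbb E[f_t(x_t')-f_t(x^\sigma)]=\frac{\pi\epsilon}{4}\,\mathbb E[1+\sigma\phi(x_t')]\ge\frac{\pi\epsilon}8 .$$
Let $n$ be the number of active queried steps. It is stochastically dominated by a binomial variable with parameters $k$ and $\pi$. We have $x_t\neq x_t'$ in at most $(n-B)_+$ steps, and each of these changes the loss by at most $1/2$. So under (1), the average regret is at least
$$\frac{T\pi\epsilon}8-\frac12\,\mathbb E(n-B)_+ .\tag{2}$$

**Choice of parameters.** We may assume $k\ge\sqrt T$, since raising $k$ to $\lceil\sqrt T\rceil$ changes the claimed bound by only a constant factor. We prove the bound for the two summands separately.

*Case 1: the term $(T/k)^2$ when $k\le T/16$.* Take $\epsilon=8k/T$ and the largest $\pi\le1/2$ that satisfies (1). Since $\mathbb En\le k\pi=T\pi\epsilon/8$, the quantity (2) is at least
$$\frac{T\pi\epsilon}{16}=\frac1{16}\min\Big\{4k,\ \frac{T^2}{96k^2},\ \frac{\sqrt T}6\Big\}.$$

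*Case 2: the term $(T/k)^2$ when $k>T/16$.* Here a constant lower bound suffices. Use instead $f_1=W_1'+\sigma\phi/8$, zero losses afterwards, and a truthful oracle. The two laws of the response have total variation distance at most $1/2$, so the average regret is at least $1/16$.

*Case 3: the term $(T/k)\sqrt B$.* We may assume $1\le B\le k$, because $T/\sqrt k\ge\sqrt T$. Take $\epsilon=1/(2\sqrt B)$ and $\pi=\min\{B/(50k),\,1/(6\epsilon\sqrt T)\}$, which satisfy (1). Then
$$\mathbb E(n-B)_+\le\mathbb E\binom n{B+1}\le\frac{(k\pi)^{B+1}}{(B+1)!}\le k\pi\Big(\frac e{50}\Big)^B\le\frac{T\pi\epsilon}8 .$$
So (2) is at least $\frac1{16}\min\{T\sqrt B/(100k),\ \sqrt T/6\}$. ∎

The constant terms in the losses are essential to this construction. The theorem makes no claim about homogeneous linear losses on the ball.

## 4. Estimating Convex Losses

Our algorithm keeps a distribution over finitely many points, called *experts*. This section turns such a distribution into a way of playing and a loss estimator for every expert.

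### 4.1. A group without outliers

We start with a distribution whose support lies within a bounded number of standard deviations of its mean.

**Lemma 4.1.** *For $M\ge1$, let $u$ be the least positive integer with $112\,TM^4(2d+3u)u\le e^u$, and let $G=48M^4(2d+3u)u$. Let $Y$ be a finitely supported random point of $\mathcal K$ with mean $\mu$ and covariance $\Sigma\succ0$, such that $\|Y-\mu\|_{\Sigma^{-1}}\le M$ always.*

*Then there are a distribution $\nu$ on $\mathcal K$ and functions $\psi(\cdot,a)$, for $a$ in the support of $Y$, with $|\psi|\le G$ and $\nu[\psi(\cdot,a)]=1$, such that every convex $f:\mathcal K\to[0,1]$ satisfies*
$$\nu[f\psi(\cdot,a)]\le f(a)+\frac1T\quad\text{for all }a,\qquad\quad\mathbb E_Y\,\nu[f\psi(\cdot,Y)]\ge\nu[f]-\frac1T .$$

In words, the estimate is optimistic for each point, and on average it still accounts for the loss of playing from $\nu$. The proof is in Appendix A.

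### 4.2. Splitting into groups

By John's theorem, after an affine change of coordinates, $\mathcal K$ contains the unit ball and lies in the ball of radius $d$. Let the set $\mathcal Y$ of experts be a $\frac1{2T}$-net of $(1-\frac1T)\mathcal K$, of size $N\le(1+4dT)^d$.

To keep covariances nonsingular, we replace an expert $y$ by the random point $\tilde y=y+\delta\omega\in\mathcal K$. Here $\omega$ is uniform on $\{\pm1\}^d$ and $\delta=1/(2T\sqrt d)$. For each $x^\star\in\mathcal K$ there is an expert $y^\star$ such that $\tilde y^\star$ is always within $1/T$ of $(1-\frac1T)x^\star$. By convexity,
$$\mathbb Ef_t(\tilde y^\star)\le f_t(x^\star)+1/T\quad\text{for all }t.\tag{3}$$

Define the $(d+1)\times(d+1)$ matrix $Z_y=\mathbb E[(\tilde y,1)(\tilde y,1)^\top]$, and put $\mathrm{lev}_H(y)=\operatorname{tr}(H^{-1}Z_y)$. The quadratic form of $Z_y$ at $(a,b)$ is $(\langle a,y\rangle+b)^2+\delta^2\|a\|^2$. Since $\|y\|\le d$, this gives
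$$\zeta I\preceq Z_y\preceq I/\zeta,\qquad\text{where }\zeta=\delta^2/(3d^2).$$
Fix the parameters
$$J=\lceil\log_2(2T^2)\rceil,\quad\kappa=5(d+1),\quad A=(d+1)\log_2\frac{2^{J+2}\kappa}{\zeta^2},\quad M=4\sqrt{\kappa AJ},$$
and let $G$ be given by Lemma 4.1. Then $A=\tilde O(d)$ and $G=\tilde O(d^5)$.

Each expert has a *class* $h(y)\in[J]$. An expert of class $h$ will have learning rate proportional to $2^{-h}$, so it can tolerate importance weights of order $2^h$.

---

**Algorithm 1** Layering.

**Require:** a set $R_0\subseteq\mathcal Y$, a distribution $p$ with support $R_0$, and classes $h(y)$.

Set $H_0=\frac{\zeta}{2\kappa}I$ and $i(y)=\infty$ for all $y$. For $j=1,\dots,J$:

1. Let $v_j(y)=2^{\min\{j,h(y)\}}p(y)$ and $C=R_{j-1}$.
2. Write $H(C)=H_{j-1}+\sum_{y\in C}v_j(y)Z_y$. While some $y\in C$ has $\mathrm{lev}_{H(C)}(y)>1$, remove it from $C$.
3. Set $H_j=H(C)$ and $R_j=R_{j-1}\setminus C$. Set $i(y)=j$ for all $y\in C$.

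---

**Lemma 4.2.** *For each $j\in[J]$, we have $\sum_{y\in R_j}v_j(y)\le A$, and every $y\in R_0\setminus R_j$ has $\mathrm{lev}_{H_j}(y)\le1$.*

*Proof.* The second claim holds because the matrices $H_j$ increase with $j$. For the first, concavity of $\ln\det$ shows that removing $y$ lowers $\ln\det H(C)$ by at least $v_j(y)\,\mathrm{lev}_{H(C)}(y)\ge v_j(y)$. Throughout, $H_0\preceq H(C)\preceq(2^{J+2}\kappa/\zeta^2)H_0$. So the total decrease is at most $A$. ∎

Let $o(y)=\min\{i(y),h(y)\}$. We divide the mass of $y$ among the groups $j\ge o(y)$ in the proportions
$$\alpha_j(y)=2^{o(y)-j-1}\quad(o(y)\le j<J),\qquad\alpha_J(y)=2^{o(y)-J},$$
with $\alpha_j(y)=0$ for $j<o(y)$. These proportions sum to one. Group $j$ has mass $P_j=\sum_yp(y)\alpha_j(y)$. From now on, sums over groups omit those with $P_j=0$.

Call $y$ *exposed* if $\mathrm{lev}_{H_{h(y)}}(y)>\kappa$.

**Lemma 4.3.** *Suppose that no expert is exposed. Then for each group $j$ there are a distribution $\nu_j$ on $\mathcal K$ and functions $\psi_j(\cdot,y)$, with $|\psi_j|\le G$ and $\nu_j[\psi_j(\cdot,y)]=1$, such that the following hold.*

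*(i) $\alpha_j(y)/P_j\le4\kappa2^{h(y)}$ for all $j$ and $y$.*

*(ii) Let $\nu=\sum_jP_j\nu_j$. For a convex $f:\mathcal K\to[0,1]$, let $g(y)=\sum_j\alpha_j(y)\,\nu_j[f\psi_j(\cdot,y)]$. Then $g(y)\le\mathbb Ef(\tilde y)+1/T$ for all $y$, and $\langle p,g\rangle\ge\nu[f]-1/T$.*

*Proof.* Fix a group $j$. Every member $y$, meaning every $y$ with $o(y)\le j$, has $\mathrm{lev}_{H_j}(y)\le\kappa$. This follows from Lemma 4.2 if $o(y)=i(y)$, and from the assumption otherwise. Thus $Z_y\preceq\kappa H_j$. In particular, $H_j\succeq2H_0$, and the last diagonal entry of $H_j$ is at least $1/\kappa$.

Draw $y$ with probability $p(y)\alpha_j(y)/P_j$, put $Y=\tilde y$, and let $Q=\mathbb E[(Y,1)(Y,1)^\top]$. An expert with $i(y)\le j$ has coefficient $2^{o(y)}p(y)$ in $H_j$. Therefore
$$P_jQ=\sum_yp(y)\alpha_j(y)Z_y\succeq2^{-j-1}(H_j-H_0)\succeq2^{-j-2}H_j.\tag{4}$$
Comparing last diagonal entries gives $P_j\ge2^{-j-2}/\kappa$. Since $\alpha_j(y)\le2^{h(y)-j}$, this proves (i).

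Next we bound $P_j$ from above. An expert with $o(y)=l\ge2$ belongs to $R_{l-1}$ and has $2^lp(y)=2v_{l-1}(y)$. By Lemma 4.2,
$$\sum_{y:\,o(y)=l}2^lp(y)\le2A,$$
and this also holds trivially for $l=1$. Hence $P_j\le2AJ2^{-j}$, and (4) gives $Q\succeq H_j/(8AJ)$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $Y$. Every member $y$ satisfies
$$1+\|y-\mu\|^2_{\Sigma^{-1}}=(y,1)^\top Q^{-1}(y,1)\le8AJ\,\mathrm{lev}_{H_j}(y)\le8\kappa AJ .$$
Also $\Sigma\succeq\delta^2I$, so $\|Y-\mu\|_{\Sigma^{-1}}\le\sqrt{8\kappa AJ}+\sqrt d\le M$.

Apply Lemma 4.1 to $Y$ to get $\nu_j$ and $\psi$. Put $\psi_j(x,y)=\mathbb E_\omega\psi(x,\tilde y)$ for members, and $\psi_j(x,y)=1$ for other experts. Averaging the first inequality of Lemma 4.1 with weights $\alpha_j(y)$, and the second with weights $P_j$, proves (ii). ∎

## 5. Robustness without Response Feedback

**Theorem 5.1.** *For every convex body $\mathcal K\subset\mathbb R^d$ and every $k\in[T]$, there is an algorithm that makes at most $k$ queries and has the following guarantee. For all oblivious convex losses $f_t:\mathcal K\to[0,1]$ and every oracle as in Section 2,*
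$$\mathcal R=\tilde O\Big(\min\Big\{d^{5.5}\sqrt T,\ \ d^{11}(T/k)^2+d^{5.5}(T/k)\sqrt{\mathcal E}\Big\}\Big).$$
*The algorithm uses no response feedback and no bound on $\mathcal E$.*

Since $\mathcal E\le B$, this matches Theorem 3.1 up to factors polynomial in $d$ and $\log T$. An algorithm that is given a loss predictor can use it to answer its own queries. Taking $k=T$ therefore gives the following.

**Corollary 5.2.** *In BCO with oblivious losses in $[0,1]$ and no queries, suppose that a measurable function $m_t:\mathcal K\to[0,1]$ is announced before each step. Then there is an algorithm with expected regret*
$$\tilde O\Big(d^{11}+d^{5.5}\sqrt{\textstyle\mathbb E\sum_t\|f_t-m_t\|_\infty^2}\Big).$$

We assume $T\ge G$ from now on. Otherwise the theorem follows from $\mathcal R\le T$.

### 5.1. Algorithm

The main routine queries at a rate $\rho\in[\frac1{2T},1]$. Let
$$\beta=12\kappa GJ,\qquad L=\ln(2^{J+1}\beta N)=\tilde O(d),\qquad n_0=\lceil6L\rceil .$$
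Each live expert has a class $h(y)$, a learning rate $\eta(y)=1/(\beta2^{h(y)})$ and a weight $w(y)$. We use three operations.

- To *normalize*, multiply each $w(y)$ by $e^{\eta(y)z}$, where $z$ is the unique real number that makes $p(y):=\eta(y)w(y)$ a probability distribution.
- To *boost* an expert, double its weight.
- When an expert *enters* a new class, its weight is reset to $1/N$.

Queries serve three purposes. A *scout* query estimates the responses in every group, including the rarely played ones. An *audit* plays the queried point, which corrects the bias caused by bad responses. An *exploit* query shifts the play towards a point with a low response, which lowers the loss in proportion to its variance. The oracle sees only $s_t$, so the same function $m_t$ answers all three.

---

**Algorithm 2** BCO with Unreliable Queries.

Initially all experts are live with class $0$, and $D_0=0$. For $t=1,\dots,T$:

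1. **Tune.** Let $b_t$ be the least positive integer with $\beta2^{b_t}\ge72JG^2/\rho+D_{t-1}/L$. Set $\eta_t=1/(\beta2^{b_t})$ and $\gamma_t=72JG^2\eta_t/\rho$. Every live expert of class below $b_t$ enters class $b_t$. Normalize.

2. **Repair.** Run Algorithm 1 on the live experts. While some expert $y$ is exposed, perform a *repair at level* $j=h(y)$:
   - Boost every $y'\in R_j$ with $h(y')\le j$.
   - An expert that has now been boosted $n_0$ times in its current class enters the next class, or is deleted if its class is $J$.
   - Normalize and rerun Algorithm 1.

3. **Query and play.** Call the current distribution $p_t$, and take $\nu_j,\psi_j,\nu$ from Lemma 4.3. Set $\hat g_t=0$. With probability $1-\rho$, play $x_t\sim\nu$ without a query. Otherwise choose one of three modes uniformly.
   - *Scout.* Draw $j$ uniformly from $[J]$. If $P_j=0$, just play $x_t\sim\nu$. Otherwise query $s_t\sim\nu_j$, play an independent $x_t\sim\nu$, and set
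   $$\hat g_t(y)=3J\alpha_j(y)\psi_j(s_t,y)\,(q_t-f_t(x_t)).$$
   - *Audit.* Draw $j$ with probability $P_j$. Query $s_t\sim\nu_j$, play $x_t=s_t$, and set
   $$\hat g_t(y)=3\alpha_j(y)\psi_j(s_t,y)\,(f_t(s_t)-q_t)/P_j.$$
   - *Exploit.* Query $s_t\sim\nu$. Play $s_t$ with probability $\gamma_t(1-q_t)$, and otherwise play a fresh sample from $\nu$.

4. **Update.** Let $V_t=\sum_yp_t(y)\eta(y)\hat g_t(y)^2$. In an audit set $F_t=V_t+54JG^2\eta_t(q_t-f_t(s_t))^2$, and otherwise set $F_t=0$. Let $D_t=D_{t-1}+F_t$. Multiply each $w(y)$ by $e^{-\eta(y)\hat g_t(y)}$ and normalize.

If no live expert remains, play arbitrarily and make no further queries.

---

### 5.2. Analysis

We first record some elementary bounds. By construction, $\gamma_t\le1$ and $\eta(y)\le\eta_t$. Lemma 4.3(i) and the choice of $\beta$ give
$$\eta(y)|\hat g_t(y)|\le1.\tag{5}$$
In an audit, it follows that $V_t\le\sum_yp_t(y)|\hat g_t(y)|\le3G$, so $F_t\le4G$. Since $\beta\ge120GJ$ and $2^J\ge2GT$, induction on $t$ shows that $b_t\le J$. Finally, the minimality of $b_t$ and $\kappa\le G$ give
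$$1/\eta_t\le144JG^2/\rho+2D_{t-1}/L.\tag{6}$$

The first lemma shows that repairs are rare. In particular, the repair loop terminates.

**Lemma 5.3.** *The total number of repairs is at most $AJ^2n_0$.*

*Proof.* Consider the repairs at a fixed level $j$, in order. For repair $r$, let $y_r$ be the exposed expert and let $H^{(r)}$ be the matrix $H_j$ at that time. Say that $r<s$ *conflict* if $y_s$ was boosted in repair $r$.

The expert $y_s$ has been boosted fewer than $Jn_0$ times before repair $s$. Greedy coloring therefore splits the repairs into $Jn_0$ sets without conflicts. It suffices to show that each set has size at most $A$.

Number the repairs of one set $1,\dots,n$, and let $r<s$. At repair $r$, the expert $y_s$ was live, had class at most $j$, and was not boosted. So it was outside $R_j$. By Lemma 4.2 and the definition of exposure,
$$\mathrm{lev}_{H^{(r)}}(y_s)\le1\quad(s>r),\qquad\mathrm{lev}_{H^{(r)}}(y_r)>\kappa .$$

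Define $S_n=Z_{y_n}$ and $S_r=\frac{d+1}{d+2}S_{r+1}+\frac1{d+2}Z_{y_r}$. The matrix $S_{r+1}$ is a convex combination of the $Z_{y_s}$ with $s>r$. Hence $\operatorname{tr}((H^{(r)})^{-1}S_{r+1})\le1$, which gives $S_{r+1}\preceq H^{(r)}$ and then $\operatorname{tr}(S_{r+1}^{-1}Z_{y_r})>\kappa$. Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we get
$$\frac{\det S_r}{\det S_{r+1}}\ge\Big(\frac{d+1}{d+2}\Big)^{d+1}\Big(1+\frac\kappa{d+1}\Big)\ge\frac6e>2 .$$
Every $S_r$ lies between $\zeta I$ and $I/\zeta$. Thus $n\le1+(d+1)\log_2\zeta^{-2}\le A$. ∎

Next we bound the regret on the estimated losses. A small learning rate is costly for an expert, but the boosts that led to it cover this cost. Let
$$\Gamma=288JG^2L/\rho+J+\beta A^2J^2n_0=\tilde O(d^{11}/\rho).$$

**Lemma 5.4.** *Suppose that the expert $y^\star$ is live at the end of step $n$. Then*
$$\sum_{t\le n}\big(\langle p_t,\hat g_t\rangle-\hat g_t(y^\star)-V_t\big)\le\Gamma+4D_n .$$
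*If $y^\star$ is deleted in step $n+1$, the right side can be replaced by $\Gamma-T$.*

*Proof.* Let $W=\beta2^{J+1}$, and consider the potential
$$\Phi=\sum_{y\text{ live}}w(y)+\frac1{\eta(y^\star)}\ln\frac W{w(y^\star)},$$
taken to be zero before the experts enter their first class. After normalization, all weights are at most $W/2$. So both terms are nonnegative at that point, and also just after a boost. We account for each operation.

*Normalization* changes $\Phi$ by $\sum_yw(y)(e^{\eta(y)z}-1)-z$. This is a convex function of $z$ that vanishes at $0$, and the chosen $z$ is its minimizer. So $\Phi$ does not increase. Deleting another expert does not increase it either.

*The update* changes $\Phi$ by at most $-\langle p_t,\hat g_t\rangle+V_t+\hat g_t(y^\star)$. This follows from (5) and the inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$.

*The boosts* in a repair at level $j$ apply to experts of $R_j$ for which $w(y)=\beta2^{h(y)}p(y)=\beta v_j(y)$. By Lemma 4.2 they add at most $\beta A$ to the first term. By Lemma 5.3 the total over all repairs is at most $\beta A^2J^2n_0$. In addition, each boost of $y^\star$ in class $h$ lowers the second term by $\beta2^h\ln2$. So $n_0$ such boosts lower it by at least $4\beta2^hL$.

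*Entries* into classes add at most $J$ to the first term in total. When $y^\star$ enters class $h$, the second term rises by at most $\beta2^hL$. If $h^\star$ is the last class that $y^\star$ enters, these rises sum to at most $2\beta2^{h^\star}L$.

It remains to pay for this last amount. If $y^\star$ entered $h^\star$ in a repair, its $n_0$ boosts in class $h^\star-1$ cancel it. If it entered $h^\star$ during tuning in step $t\le n$, the amount is $2L/\eta_t$, which is at most $288JG^2L/\rho+4D_n$ by (6). Since $\Phi\ge0$ at the end of step $n$, the first claim follows.

If $y^\star$ is deleted, follow $\Phi$ until its last boost. Its boosts in class $J$ exceed all the rises of the second term by at least $2\beta2^JL\ge T$. This gives the second claim. ∎

The last lemma relates the estimated losses to the true ones. Let $\mathbb E_t$ condition on the past and on $m_t$. Put $\varepsilon_t=\mathbb E_t[\mathbf 1\{t\text{ queried}\}(q_t-f_t(s_t))^2]$.

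**Lemma 5.5.** *In every step, $\mathbb E_t[D_t^2-D_{t-1}^2]\le126LJG^2\varepsilon_t$. Moreover, if $x^\star$ and $y^\star$ satisfy (3) and $y^\star$ is live after the repairs of step $t$, then*
$$\mathbb E_tf_t(x_t)-f_t(x^\star)\le\frac3T+\frac1\rho\,\mathbb E_t\big[\langle p_t,\hat g_t\rangle-\hat g_t(y^\star)-V_t+F_t\big].$$

*Proof.* Write $f=f_t$ and $m=m_t$. Let $v$ be the variance of $f$ under $\nu$, and let $\Delta=\nu[(m-f)^2]$.

**Mean of the estimate.** The scout and audit modes together give
$$\mathbb E_t\hat g_t(y)=\rho\sum_j\alpha_j(y)\,\nu_j\Big[\psi_j(\cdot,y)\big((m-\nu[f])+(f-m)\big)\Big]=\rho\,(g(y)-\nu[f]),$$
with $g$ as in Lemma 4.3. The responses have cancelled. By Lemma 4.3(ii) and (3),
$$\frac1\rho\,\mathbb E_t[\langle p_t,\hat g_t\rangle-\hat g_t(y^\star)]\ge\nu[f]-f(x^\star)-\frac3T.\tag{7}$$

**Second moment.** When group $j$ is scouted, $V_t\le9J^2G^2\eta_tP_j(q_t-f(x_t))^2$. This event has probability $\rho/(3J)$. The contribution of scouting to $\mathbb E_tV_t$ is therefore at most
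$$3\rho JG^2\eta_t\,\mathbb E_{s,x\sim\nu}(m(s)-f(x))^2\le\rho JG^2\eta_t(6\Delta+12v),$$
where $s$ and $x$ are independent. The contribution of audits is exactly $\mathbb E_tF_t-18\rho JG^2\eta_t\Delta$. Hence
$$\frac1\rho\,\mathbb E_t[V_t-F_t]\le12JG^2\eta_t(v-\Delta).\tag{8}$$

**Gain.** Outside the exploit mode, $x_t$ has law $\nu$. In the exploit mode, its expected loss is
$$\nu[f]+\gamma_t\,\nu\big[(1-m)(f-\nu[f])\big]=\nu[f]-\gamma_t\operatorname{Cov}_\nu(m,f).$$
We have $\operatorname{Cov}_\nu(m,f)\ge v-\sqrt{v\Delta}\ge(v-\Delta)/2$. The mode has probability $\rho/3$, and $\rho\gamma_t/6=12JG^2\eta_t$. Thus
$$\mathbb E_tf(x_t)\le\nu[f]-12JG^2\eta_t(v-\Delta).\tag{9}$$
Combining (7), (8) and (9) proves the second claim.

**Growth of $D_t$.** In an audit of group $j$, we have $V_t\le9G^2\eta_t(q_t-f(s_t))^2/P_j$. Therefore
$$\frac{\mathbb E_tF_t}{\eta_t}\le3\rho G^2\sum_j\nu_j[(m-f)^2]+18\rho JG^2\Delta .$$
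The scout queries show that $\varepsilon_t\ge\frac\rho{3J}\sum_j\nu_j[(m-f)^2]$, and the audits show that $\varepsilon_t\ge\rho\Delta/3$. So $\mathbb E_tF_t/\eta_t\le63JG^2\varepsilon_t$. Finally, $F_t\le4G$ and $L/\eta_t\ge D_{t-1}+2G$ give
$$D_t^2-D_{t-1}^2=F_t(2D_{t-1}+F_t)\le2LF_t/\eta_t,$$
which proves the first claim. ∎

*Proof of Theorem 5.1.* Fix $x^\star\in\mathcal K$ and choose $y^\star$ as in (3). Suppose that Algorithm 2 is halted after a step $\tau\le T$, where the decision to run each step depends only on the past.

Sum the second claim of Lemma 5.5 over the steps $t\le\tau$ in which $y^\star$ survives the repairs, and apply Lemma 5.4. If $y^\star$ is deleted, the term $-T$ pays for all remaining steps. Together with the first claim of Lemma 5.5 and Jensen's inequality, this gives
$$\mathbb E\sum_{t\le\tau}\big(f_t(x_t)-f_t(x^\star)\big)\le3+\frac{\Gamma+5\,\mathbb ED_\tau}\rho,\qquad\mathbb ED_\tau\le12G\sqrt{LJ\mathcal E}.\tag{10}$$

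**An algorithm without queries.** Run Algorithm 2 with $\rho=1$, and answer each of its queries with $0$ instead of consulting the oracle. The error of these answers is at most $T$. Let $\Gamma_1$ be the value of $\Gamma$ at $\rho=1$. By (10), the regret over any number of steps up to $T$ is at most
$$\mathcal R_0:=\min\big\{T,\ 3+\Gamma_1+60G\sqrt{LJT}\big\}.$$
Since $\min\{T,\Gamma_1\}\le\sqrt{T\Gamma_1}$, we have $\mathcal R_0=\tilde O(d^{5.5}\sqrt T)$.

**The final algorithm.** Set $\rho=k/(2T)$. If $\Gamma/\rho\ge\mathcal R_0$, use the algorithm without queries, which then satisfies both bounds in the theorem.

Otherwise, run Algorithm 2 until it has made $k$ queries or $D_t\ge\rho\mathcal R_0$. Then start the algorithm without queries for the remaining steps.

By a Chernoff bound, the budget runs out with probability at most $e^{-k/6}$. This event adds at most $Te^{-k/6}\le3/\rho$ to the regret. By Markov's inequality, the other stopping condition adds at most $\mathcal R_0\Pr[D_\tau\ge\rho\mathcal R_0]\le\mathbb ED_\tau/\rho$. Also $D_\tau\le\rho\mathcal R_0+4G$ always. Using (10) and taking the supremum over $x^\star$,
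$$\mathcal R=O\Big(\frac\Gamma\rho+\min\Big\{\mathcal R_0,\ \frac{G\sqrt{LJ\mathcal E}}\rho\Big\}\Big).$$
Here $\Gamma/\rho<\mathcal R_0$, $\Gamma/\rho=\tilde O(d^{11}(T/k)^2)$ and $G\sqrt{LJ}=\tilde O(d^{5.5})$. The theorem follows. ∎

## 6. Conclusions

For bounded, obliviously chosen convex losses, we determined how the minimax expected regret depends on the horizon, the number of queries and the number of bad responses, up to factors polynomial in $d$ and $\log T$. At this precision, neither response feedback nor knowledge of the number of bad responses helps. The optimal dependence on $d$ remains open, as does the existence of a polynomial-time algorithm with the same trade-off.

## A. Missing Proofs

*Proof of Lemma 4.1.* The statement is affine invariant, so assume $\mu=0$ and $\Sigma=I$. Put
$$r^2=2d+3u,\qquad\lambda=\frac1{16M^4r^2u},\qquad\sigma^2=\frac\lambda{2M^2r^2},\qquad\epsilon=e^{-u}.$$
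Then $G=3/\lambda$ and $7\epsilon/\lambda\le1/T$. A standard Gaussian vector $\xi\in\mathbb R^d$ has $\mathbb Ee^{\|\xi\|^2/3}=3^{d/2}\le e^{2d/3}$. By Markov's inequality, $\Pr[\|\xi\|>r]\le\epsilon$.

Let $\xi_1,\xi_2$ be independent standard Gaussian vectors, each conditioned to have norm at most $r$, and independent of $Y$. Set
$$X=\sigma\xi_1,\qquad X'=\sigma\sqrt{(2-\lambda)/\lambda}\;\xi_2 .$$
Both have mean zero and norm at most $1/M$. Let $\nu$ be the law of $X$. For $a$ in the support of $Y$, let $\nu_a$ be the law of $(1-\lambda)X+\lambda a$.

**Convex domination.** If $\|z\|\le1/M$, reweighting the law of $Y$ by $1+\langle z,Y\rangle$ gives a probability distribution with mean $z$. In particular $z\in\mathcal K$, so $\nu$ and $\nu_a$ are supported on $\mathcal K$. For $x\in\mathcal K$, Jensen's inequality gives
$$f((1-\lambda)x+\lambda z)\le\mathbb E_Y\big[(1+\langle z,Y\rangle)\,f((1-\lambda)x+\lambda Y)\big].$$
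Substitute $x=X$ and $z=X'$ and take expectations. Since $\mathbb EX'=0$, the right side becomes $\mathbb E_Y\nu_Y[f]$.

Without the conditioning, both $(1-\lambda)X+\lambda X'$ and $X$ would have law $\mathrm N(0,\sigma^2I)$. Their laws are therefore within $3\epsilon$ in total variation, and
$$\mathbb E_Y\nu_Y[f]\ge\nu[f]-3\epsilon.\tag{11}$$

**Likelihood ratios.** Consider the density of $\mathrm N(\lambda a,(1-\lambda)^2\sigma^2I)$ relative to $\mathrm N(0,\sigma^2I)$. At the point $(1-\lambda)\sigma\xi+\lambda a$, its logarithm is at most
$$-d\ln(1-\lambda)+\frac{(1-\lambda)\lambda}\sigma\langle\xi,a\rangle+\frac{\lambda^2\|a\|^2}{2\sigma^2}.$$
We have $\|a\|\le M$ and $(\lambda M/\sigma)^2=1/(8u)$. For standard Gaussian $\xi$, we have $\langle\xi,a\rangle\le M\sqrt{2u}$ with probability at least $1-\epsilon$. On this event, the display is at most $\frac1{16}+\frac12+\frac1{16}<\ln2$.

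Conditioning moves each of the two Gaussians by at most $\epsilon$ in total variation. Hence $\nu_a(S)\le2\nu(S)+4\epsilon$ for every measurable set $S$. Let $\nu_a'$ be the measure $\min\{\nu_a,2\nu\}$, plus the multiple of $\nu$ that makes its total mass one. Then $\nu'_a\le3\nu$, and $\nu'_a$ is within $4\epsilon$ of $\nu_a$ in total variation.

**The kernel.** Define
$$\psi(\cdot,a)=\frac1\lambda\Big(\frac{d\nu'_a}{d\nu}-(1-\lambda)\Big).$$
Then $|\psi|\le3/\lambda=G$ and $\nu[\psi(\cdot,a)]=1$. Moreover,
$$\Big|\,\nu[f\psi(\cdot,a)]-\frac{\nu_a[f]-(1-\lambda)\nu[f]}\lambda\,\Big|\le\frac{4\epsilon}\lambda .$$
By convexity, the fraction inside the absolute value is at most $f(a)$. By (11), its average over $a=Y$ is at least $\nu[f]-3\epsilon/\lambda$. Both claims follow from $7\epsilon/\lambda\le1/T$. ∎
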